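# A Nearly Optimal Quantum Algorithm for Solving the Optimal Transport Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A lazy dual barrier descent algorithm (LDBD) is developed for the discrete optimal transport (OT) problem. When it searches the cost matrix by Grover's algorithm, it yields an exactly feasible $\epsilon$-optimal plan in $\tilde O(n^{3/2})$ operations, where $n$ is the number of atoms and the dependence on $1/\epsilon$ is polylogarithmic. In comparison, the PDASGD algorithm of Xie, Luo and Huo takes $\tilde O(n^2/\epsilon)$ operations, the fastest classical algorithms take $\tilde O(n^2)$, and the quantum algorithm of Augustino et al. makes $\tilde O(n^{3/2}/\epsilon^3)$ queries. The new rate counts all operations, and it matches the known quantum query lower bound up to logarithmic factors. To explain the gain, it is shown that after a small random perturbation of the costs, only $\tilde O(n)$ dual constraints ever become nearly tight, and that $\tilde O(n)$ row and column searches find them all. The same rate follows for the exact assignment problem.

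## 1 Introduction

Optimal transport (OT) asks for the cheapest way to move one probability distribution onto another. It is a basic tool for comparing histograms in statistics, imaging and machine learning. For distributions with $n$ atoms, it is a linear program specified by an $n\times n$ cost matrix $C$.

The question studied here is how many operations are needed to find a feasible plan whose cost is within $\epsilon$ of the optimum. The main theorem of Xie, Luo and Huo [29, Theorem 3] states that their accelerated stochastic method, PDASGD, needs $O(n^2\|C\|_\infty\sqrt{\ln n}/\epsilon)$ operations. Interior-point methods achieve $\tilde O(n^2)$, and no classical algorithm can do polynomially better [6]. For quantum algorithms, the known lower bound is about $n^{3/2}$. To our knowledge, it has been attained only when $\|C\|_\infty/\epsilon$ is polylogarithmic in $n$ [6].

We prove that
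$$n^{3/2}\,\mathrm{polylog}(n\|C\|_\infty/\epsilon)$$
operations suffice on a quantum computer with quantum-readable memory (Theorem 3). Relative to [29], this saves a factor of $\sqrt n$ and replaces $1/\epsilon$ by a polylogarithm.

The method has two stages. First, repeated calls to a *lazy dual barrier descent* algorithm (LDBD) identify $\tilde O(n)$ entries of $C$ from which a near-optimal plan can be built. Second, the resulting sparse problem is solved classically and rounded. The only quantum ingredient is Grover search.

### 1.1 Related Work

Earlier algorithms fall into three categories, summarized in Table 1.

(1) The first category consists of classical first-order methods. Sinkhorn's algorithm has the rate $\tilde O(n^2/\epsilon^2)$ [1, 20]. Packing solvers [8, 27], dual extrapolation [22] and PDASGD [29] have the rate $\tilde O(n^2/\epsilon)$. Our rate is lower in both $n$ and $\epsilon$.

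(2) The second category consists of classical minimum-cost flow algorithms. They solve OT in $\tilde O(n^2)$ operations [12, 13]. Later work made them almost linear [15] and then nearly linear [30] on sparse graphs as well. If Grover search is replaced by a linear scan, our algorithm recovers this known classical rate for OT and does not improve it.

(3) The third category consists of quantum algorithms. The closest work is by Augustino et al. [6], who obtain a feasible plan from $\tilde O(n^{3/2}/\epsilon^3)$ queries. For small constant accuracy, they also prove a lower bound of $\Omega(n^2/\log^2n)$ classical queries, and of $\Omega(n^{3/2}/\log n)$ quantum queries when the output has $n\,\mathrm{polylog}(n)$ entries. The general quantum interior-point method [4] gives no subquadratic bound for OT. For unweighted bipartite matching, Ambainis and Špalek [2] achieve time $\tilde O(n^2)$. Blikstad et al. [9] achieve $\tilde O(n^{3/2})$ queries, without a subquadratic time bound. We obtain $\tilde O(n^{3/2})$ *time* for arbitrary costs and marginals.

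**Table 1: Complexities of OT algorithms for $\|C\|_\infty=1$, omitting polylogarithms of $n/\epsilon$.**

| Algorithm | Model | Complexity |
|---|---|---|
| Sinkhorn [1, 20] | classical | $n^2/\epsilon^2$ |
| Packing LP [8, 27], dual extrapolation [22] | classical | $n^2/\epsilon$ |
| PDASGD [29] | classical | $n^2/\epsilon$ |
| Minimum-cost flow [12, 13, 30] | classical | $n^2$ |
| Quantum Sinkhorn with sparse recovery [6] | quantum | $n^{3/2}/\epsilon^3$ queries |
| **LDBD (this paper)** | quantum | $n^{3/2}$ operations |
| Lower bound [6] | quantum | $n^{3/2}$ queries |

Several of our techniques come from earlier work.

- Minimizing a dual barrier along cuts taken from a tree cut sparsifier is due to van den Brand et al. [11], following [15].
- Our periodic rebuilding of the tree follows [14], and rebuilding after a failure follows [15].
- Sampling constraints and taking a union bound over solutions follows Clarkson [18] and Assadi [5].
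- Combining Grover search with highly independent hashing to sparsify a graph is due to Apers and de Wolf [3].
- Our perturbation is related to the isolation lemma [25] and to exponential random shifts [24].

What we add is the notion of a frame (Definition 1), its refinement (Proposition 2), and a bound on the number of nearly tight constraints along a whole trajectory (Proposition 1).

### 1.2 Notations and Definitions

We write $\|C\|_\infty=\max_{i,j}|C_{ij}|$ and assume that it is positive. For an oriented edge $e=(v,v')$ and a vector $y$ on the vertices, let $d_e(y)=y_v-y_{v'}$.

An edge *crosses* a vertex set $Y$ if exactly one of its ends is in $Y$. In an undirected graph with capacities $x_e$, the total capacity crossing $Y$ is $\mathrm{cap}(Y)$. A *demand* is a vector $g$ whose entries sum to zero, and $g(Y)=\sum_{v\in Y}g_v$. The demand is *routable with congestion $\rho$* if it is the net outflow of a signed flow of size at most $\rho x_e$ on each edge $e$. In that case,
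$$|\langle g,\Delta\rangle|\le\rho\|\Delta\|_x\quad\text{for all }\Delta,\qquad\text{where }\|\Delta\|_x=\sum_ex_e|d_e(\Delta)|.\tag{1}$$

An unweighted graph has *conductance at least $\varphi$* if every set $Y$ holding at most half of the total degree is crossed by at least $\varphi\sum_{v\in Y}\deg(v)$ edges.

### 1.3 Organization

Section 2 formulates the problem and lists the known subroutines we use. Section 3 presents LDBD and its convergence guarantee. Section 4 bounds its complexity. Section 5 applies it to OT, and Section 6 discusses limitations. All proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Optimal Transport and Its Dual

For probability vectors $\alpha,\beta\in\mathbb R^n$, the OT problem is
$$\min_{X\in\mathcal U(\alpha,\beta)}\langle C,X\rangle,\qquad\mathcal U(\alpha,\beta)=\{X\in\mathbb R_+^{n\times n}:X\mathbf 1=\alpha,\ X^\top\mathbf 1=\beta\}.\tag{2}$$

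We first round the data. Let $\gamma$ be the largest power of two not exceeding $\min\{1,\epsilon/\|C\|_\infty\}/(100n)$. Let $c_{ij}\in[1,2]$ be the number $\frac32+C_{ij}/(2\|C\|_\infty)$, rounded down to a multiple of $\gamma$. Rounding down the partial sums of $\alpha$ and $\beta$ gives probability vectors $\alpha',\beta'$ whose entries are multiples of $\gamma$, with
$$\|\alpha-\alpha'\|_1+\|\beta-\beta'\|_1\le2n\gamma.$$

Next, we form a network on $V=V_1\cup V_2\cup\{o\}$, where $V_1$ indexes the rows and $V_2$ the columns. Put $N=|V|=2n+1$. The arc set $E$ consists of:

- the arcs $(i,j)\in V_1\times V_2$, of cost $c_{ij}$;
- the set $E_o$ of all arcs $(v,o)$ and $(o,v)$ with $v\ne o$, each of cost $1$.

The supply vector is $b=(\alpha',-\beta',0)$. The *slack* of an arc at $y\in\mathbb R^V$ is $s_e(y)=c_e-d_e(y)$.

For $E_o\subseteq S\subseteq E$, call $y$ *$S$-feasible* if $s_e(y)\ge0$ for all $e\in S$, and define
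$$\mathrm{val}(S)=\max\{\langle b,y\rangle:\ y\text{ is }S\text{-feasible}\}.$$
By duality, $\mathrm{val}(S)$ is the minimum cost of an uncapacitated flow on $S$ with supplies $b$. Every $E_o$-feasible $y$ satisfies $|y_v-y_o|\le1$. Hence it also satisfies $s_e(y)\le4$ and $\langle b,y\rangle\le2$.

### 2.2 $\epsilon$-approximation and the Computational Model

Let $X^*$ solve (2). A plan $\hat X\in\mathcal U(\alpha,\beta)$ is an *$\epsilon$-approximation* if $\langle C,\hat X-X^*\rangle\le\epsilon$. The guarantee in [29] is this inequality in expectation. We return $\hat X$ as a list of its nonzero entries.

We use the standard model of [3]. A classical computer controls quantum subroutines. These may query entries of $C$ and read the classical memory in superposition (QRAM). The complexity counts classical operations, elementary gates, memory accesses and queries. Arithmetic on input entries has unit cost. We assume that $\|C\|_\infty$ is known; it can be found in $\tilde O(n)$ operations [19].

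Let $L$ be the least power of two that is at least $c_0\log_2(1/\gamma)$, where $c_0$ is a large absolute constant. The notation $\tilde O$ hides factors $L^{O(1)}$. Several quantities below are bounded by $(L/\gamma)^{O(1)}$ with constants independent of $c_0$, and we choose $c_0$ so that they are at most $2^L$.

We assume $L\le N$. Otherwise, reading all of $C$ and solving the flow problem classically already costs $L^{O(1)}$. "With high probability" means with probability $1-N^{-c}$ for any desired constant $c$. There will be $N^{O(1)}$ randomized calls, so a union bound covers all of them.

### 2.3 Known Subroutines

A *search at $v$* lists all arcs incident to $v$ that satisfy a given predicate. The predicate must be computable in $L^{O(1)}$ operations from the arc, its cost and the classical memory.

**Fact 1** (Grover search [10, 21]). A search that reports $q$ arcs can be performed, with high probability, in $\tilde O(\sqrt{n(q+1)})$ operations.

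The remaining facts are classical. They hold for a power of two $\Gamma=L^{O(1)}$, which we fix.

**Fact 2** (Hashing [16]; see also [3]). In $\tilde O(k)$ time, one can build a function $E\to\{0,\dots,2^L-1\}$ that is evaluated in $L^{O(1)}$ time. Unless the construction fails, which has probability at most $2^{-L}$, its values are uniform and $k$-wise independent.

**Fact 3** ([7]). Let $k\ge4$ be even, and let $R$ be a sum of $k$-wise independent indicators, with mean $\mu$. Then $\Pr[|R-\mu|\ge a]\le8((k\mu+k^2)/a^2)^{k/2}$. In particular,
$$\Pr\big[|R-\mu|\ge\mu/4+8k\big]\le8\cdot2^{-k}.$$

**Fact 4** (Cut hierarchies [23, 26, 28]). Consider a connected undirected graph with $m\le2^L$ edges and capacities in $[2^{-L},2^L]$. With high probability, in $\tilde O(m+\sqrt N)$ time, one can compute a laminar family of vertex sets with these properties:

- It contains the whole vertex set and all singletons, and each vertex lies in at most $\Gamma$ members.
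- Every demand $g$ with $|g(Y)|\le\mathrm{cap}(Y)$ for all members $Y$ is routable with congestion $\Gamma$.

The term $\sqrt N$ allows a small graph to be padded with pendant vertices, which keeps the failure probability small. The *tree* of the family joins each proper member $Y$ to the smallest member strictly containing it, by an edge of capacity $\mathrm{cap}(Y)$. Its leaves are identified with the vertices.

**Fact 5** (Expander decomposition [17]). A simple graph with $m\le N^2$ edges and no isolated vertices can be partitioned deterministically in $O(m^{3/2})$ time so that at most $m/16$ edges join different parts, and each part induces a graph of conductance at least $1/\Gamma$.

**Fact 6** (Minimum-cost flow [12]). A minimum-cost flow problem with $N$ vertices, $m$ arcs and integer data bounded by $2^L$ can be solved exactly, with high probability, in $\tilde O(m+N^{3/2})$ time.

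## 3 The Algorithm: LDBD

### 3.1 Frames

We use the following parameters:
$$\begin{gathered}
\theta=2^{-10},\qquad M=256NL^2,\qquad P=\frac{4ML}{\theta},\qquad K=\frac{8\Gamma LP}{N},\qquad Z=\frac{2KL}{\theta},\qquad\kappa=\frac{\theta}{4\Gamma^2},\\
Q=\frac{16KZP}{\kappa},\qquad D=4000(Q+1)L,\qquad w=\frac{\theta P}{2LD},\qquad h=\frac{\kappa w}{100\Gamma},\qquad r=\lceil\sqrt N\rceil.
\end{gathered}$$
Thus $M,P,Q,D$ are $\tilde O(n)$, while $K,Z,1/\kappa,1/w,1/h$ are $L^{O(1)}$. Also, $w\le1/(KZ)$.

Let $\mathcal A$ be a list of subsets of $V$, called *clusters*. Each cluster $A$ has a *scale* $\sigma_A\in[\gamma,32]$, which is a power of two. Define the seminorm
$$\|u\|_{\mathcal A}=\sum_{A\in\mathcal A}\frac1{\sigma_A}\min_{a\in\mathbb R}\sum_{v\in A}|u_v-a|.$$

**Definition 1.** Let $\delta\in[\gamma,2]$ be a power of two. A *$\delta$-frame* is a triple $(z,S,\mathcal A)$ with $z\in\mathbb R^V$ and $E_o\subseteq S\subseteq E$, such that each vertex lies in at most $K$ clusters and the following hold.

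- **(F1)** Every arc $e\in E$ has both ends in a cluster $A$ with $\sigma_A\le Ks_e(z)$. In particular, $z$ is $E$-feasible.
- **(F2)** $\mathrm{val}(S)\le\langle b,z\rangle+\delta$.
- **(F3)** Every $S$-feasible $y$ with $\langle b,y\rangle\ge\langle b,z\rangle-\delta$ satisfies $\|y-z\|_{\mathcal A}\le KN$.

Informally, (F1) says that a constraint can be monitored from the positions of its two ends inside one cluster, at roughly that cluster's scale. Condition (F3) says that every good dual solution is within $\tilde O(n)$ such units of $z$.

### 3.2 Our Algorithm

LDBD takes a $\delta$-frame and a *test set* $T\subseteq E$ with $|T|\le2M$. It has three components.

**The perturbed barrier.** Put $\eta_A=\sigma_A/Z$. Let $A(e)$ be the first cluster of smallest scale that contains both ends of $e$, and put $\eta_e=\eta_{A(e)}$.

Draw a hash function from Fact 2 with $k=(Q+1)L$. Let $G_e\in\{0,\dots,L\}$ be the number of leading zeros of its $L$-bit value at $e$. By (F1),
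$$\eta_e(1+G_e)\le2L\eta_e\le\theta s_e(z).\tag{3}$$
The *perturbed slack* is $\hat s_e(y)=s_e(y)-\eta_eG_e$.

The algorithm keeps a growing set $H$ of arcs, initially $T$. Put $w_e=1$ for $e\in T$ and $w_e=w$ otherwise. The barrier and the *weight* of an arc $e\in H$ are
$$\Psi(y)=-\frac P\delta\langle b,y\rangle+\sum_{e\in H}w_e\Big(\ln\frac4{\hat s_e}+\frac{\eta_e}{\hat s_e}\Big),\qquad x_e=w_e\Big(\frac1{\hat s_e}+\frac{\eta_e}{\hat s_e^2}\Big).$$
Differentiating gives
$$\langle\nabla\Psi,\Delta\rangle=-\frac P\delta\langle b,\Delta\rangle+\sum_{e\in H}x_ed_e(\Delta).\tag{4}$$

To *refresh* an arc is to store a rounded weight $\bar x_e\in[x_e,(1+\kappa/10)x_e]$. Let $\bar g$ be the demand defined by (4) with the stored weights in place of $x_e$.

**The labels.** Add one vertex for each cluster $A$. Join it to every $v\in A$ by a *link* of fixed weight
$$x_{(v,A)}=\bar x_{(v,A)}=\frac1{K\sigma_A}.$$
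The links and the arcs of $H$ are called *edges*. They form a connected graph on $V\cup\mathcal A$. The vectors $b$, $\bar g$ and $\nabla\Psi$ are zero on the added vertices.

The algorithm moves a vector $u\in\mathbb R^{V\cup\mathcal A}$, and its iterate is $y=z+u|_V$. Each link has an integer *label* $\lambda_{v,A}$ that tracks $\xi_{v,A}=(u_v-u_A)/\eta_A$. For an arc $e=(v,v')$, let
$$\tau_e=s_e(z)/\eta_e-\lambda_{v,A(e)}+\lambda_{v',A(e)}.$$
Then $\tau_e-G_e$ is an estimate of $\hat s_e/\eta_e$.

To *inspect* the link $(v,A)$, check whether $|\xi_{v,A}-\lambda_{v,A}|\ge1$. If so, move the label by one toward $\xi_{v,A}$, and search at $v$ for the arcs $e\notin H$ with $\tau_e-G_e\le5$. Each arc found is inserted into $H$, refreshed, and added to the set $F$ defined next.

**The steps.** The run is divided into *epochs*. An epoch begins by building the tree $\mathcal T$ of Fact 4 for the current graph with capacities $\bar x$. This graph is called the *base graph*. The epoch also keeps a set $F$ of edges that are handled explicitly. The graph $\mathcal T+F$ consists of $\mathcal T$ and the edges of $F$, placed between leaves with their current stored weights.

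A cut of $\mathcal T+F$ has a capacity $\omega>0$ and an indicator vector $\chi\in\{0,1\}^{V\cup\mathcal A}$ of the leaves on one side. Call the cut *descending* if $|\langle\bar g,\chi\rangle|\ge\kappa\omega$.

Mark the root and every tree node that contains an end of an edge of $F$. The *core* is obtained from $\mathcal T+F$ by contracting each unmarked node into its nearest marked ancestor. The procedure FindCut considers two kinds of cuts:

1. the subtree below an unmarked node;
2. the cut given by a proper member of a freshly computed hierarchy (Fact 4) of the core.

It returns a descending cut if there is one among these.

**Algorithm 1** LDBD

**Input:** a $\delta$-frame $(z,S,\mathcal A)$ and a test set $T$.

1. Draw $G$. Set $u=0$, $\lambda=0$ and $H=T$.
2. Begin an epoch. Refresh all arcs of $H$ and build $\mathcal T$. Set $F=\emptyset$ and $a_Y=0$ for every tree node $Y$. Then inspect all links.
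3. While the epoch has made fewer than $r$ steps and $|F|\le r$:
   - (a) Run FindCut. If it returns nothing, the epoch *stalls*; go to Step 4.
   - (b) Let $\nu$ be the power of two with $h/2<\nu\omega\le h$. Make the *step* $u\leftarrow u-\nu\,\mathrm{sign}(\langle\bar g,\chi\rangle)\chi$.
   - (c) Add $\nu$ to $a_Y$ for each $Y$ whose edge to its parent is cut. Add to $F$ each base edge $f\notin F$ that crosses some $Y$ with $\bar x_fa_Y>h$.
   - (d) Refresh the arcs in $F$ and inspect the links in $F$.
4. If the last $L$ epochs all stalled, stop. Otherwise, go to Step 2.

**Output:** $y=z+u|_V$ and $H$.

### 3.3 Convergence Analysis

For the returned set $H$, define
$$\mathcal Y=\{y':\ y'\text{ is }(S\cup H)\text{-feasible and }\langle b,y'\rangle\ge\langle b,z\rangle-\delta\}.$$

**Theorem 1.** *With high probability, LDBD stops, its output satisfies $s_e(y)>0$ for all $e\in E$, and every $y'\in\mathcal Y$ satisfies*
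$$\langle b,y'-y\rangle\le\frac\delta4,\qquad\sum_{e\in T}\frac{s_e(y')}{s_e(y)}\le3P.\tag{5}$$

**Remark 1.** The first inequality improves the accuracy. The second will supply (F3) for the next frame. The bound $3P$ does not involve $K$, so the frames do not deteriorate as $\delta$ decreases.

## 4 LDBD Improves the Complexity

PDASGD reads $\tilde O(n/\epsilon)$ rows of $C$ and uses every entry of each. LDBD only searches for nearly tight constraints. Grover search makes this cheap if there are few of them, but without perturbation all $n^2$ constraints can be tight at once.

The perturbation prevents this along the entire run. A *history* is a sequence of at most $Q$ changes of one label by $\pm1$, starting from $\lambda=0$. Let $\tau_e^{\min}$ be the least value of $\tau_e$ along the history.

**Proposition 1.** *With high probability over $G$, the following holds for all histories simultaneously. If $\tau_e^{\min}-G_e>-3$ for every arc, then at most $D$ arcs satisfy $\tau_e^{\min}-G_e\le5$.*

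Feasibility of the iterates will ensure the hypothesis. The statement covers all histories, so it applies even though the actual history depends on $G$.

**Theorem 2.** *With high probability, LDBD makes at most $Q=\tilde O(n)$ searches, which report at most $D=\tilde O(n)$ arcs in total. The rest of its computation is classical and takes $\tilde O(n^{3/2})$ operations.*

## 5 Apply LDBD to Solve the OT Problem

### 5.1 Refine the Frame

The choice $z=0$, $S=E_o$, $\mathcal A=\{V\}$ and $\sigma_V=1$ is a $2$-frame. Algorithm 2 halves $\delta$. It repeatedly samples the arcs that still lack a new cluster and uses the sample as a test set. The sets $U_t$ are stored only as predicates.

**Algorithm 2** Refine

**Input:** a $\delta$-frame $(z,S,\mathcal A)$ with $\delta>\gamma$.

1. Set $U_1=E$. For $t=1,\dots,L$:
   - (a) Draw a fresh hash function with $k=M/64$. By a search at each vertex, list the set $T_t$ of arcs in $U_t$ with hash value below $2^tM$.
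   - (b) Run LDBD on the input frame and $T_t$, obtaining $(y^t,H_t)$. Shift $y^t$ so that $y_o^t=0$.
   - (c) Let $\bar y^t$ be $y^t$ rounded to the nearest multiples of $\delta/2$. Let $\sigma_t(e)$ be the least power of two that is at least $s_e(\bar y^t)+2\delta$.
   - (d) For each $\sigma$, apply Fact 5 to the simple undirected graph of the arcs $e\in T_t$ with $\sigma_t(e)=\sigma$. Each part with at least two vertices becomes a new cluster of scale $\sigma$.
   - (e) Obtain $U_{t+1}$ from $U_t$ by removing each arc $e$ whose ends lie in a common cluster of scale $\sigma_t(e)$ from this round.
2. Set $z'=(1-\delta/8)L^{-1}\sum_ty^t$ and $S'=S\cup\bigcup_tH_t$. Let $\mathcal A'$ list the new clusters.

**Output:** $(z',S',\mathcal A')$.

**Proposition 2.** *With high probability, Algorithm 2 returns a $(\delta/2)$-frame with $|S'\setminus S|=\tilde O(n)$. It makes $\tilde O(n)$ searches, which report $\tilde O(n)$ arcs in total, and performs $\tilde O(n^{3/2})$ other operations.*

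### 5.2 Round to a Feasible Plan

To *fit* a nonnegative matrix to given marginals, scale down each row with too much mass, and then each such column. Next, supply the missing marginals by the northwest-corner rule. This is the rounding of [1] with a sparse completion, as in [6]. It adds at most $2n$ entries and takes time linear in $n$ and the number of entries.

**Algorithm 3** Approximating OT by LDBD

1. Starting from the $2$-frame, apply Algorithm 2 until a $\gamma$-frame $(z,S,\mathcal A)$ is reached.
2. By Fact 6, compute a minimum-cost flow on $S$ with supplies $b$.
3. Fit its restriction to $V_1\times V_2$ to $(\alpha',\beta')$, and fit the result to $(\alpha,\beta)$.
4. Perform Steps 1–3 independently $L$ times, and return the cheapest plan $\hat X$. A run that breaks down or exceeds its operation bound returns the northwest-corner plan for $(\alpha,\beta)$.

**Theorem 3.** *For every cost matrix $C$, all marginals $\alpha,\beta$ and every $0<\epsilon\le\|C\|_\infty$, Algorithm 3 uses*
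$$n^{3/2}\log^{O(1)}\big(2n\|C\|_\infty/\epsilon\big)$$
*operations, up to a constant factor, in the quantum model of Section 2.2. It always returns a plan $\hat X\in\mathcal U(\alpha,\beta)$ with $\tilde O(n)$ nonzero entries. The inequality $\langle C,\hat X-X^*\rangle\le\epsilon$ holds with high probability and also in expectation.*

By the lower bound of [6], this rate is optimal up to logarithmic factors among algorithms with sparse output, whenever $\epsilon/\|C\|_\infty$ lies between $n^{-O(1)}$ and a small constant.

**Corollary 1.** *For an integer cost matrix, a minimum-cost assignment can be found with high probability in $n^{3/2}\,\mathrm{polylog}(n\|C\|_\infty)$ quantum operations. In particular, a maximum bipartite matching can be found from the adjacency matrix in $\tilde O(n^{3/2})$ quantum operations.*

## 6 Discussions

Theorem 3 is an asymptotic result. It assumes QRAM, its logarithmic factors are large, and we report no experiments. The saving over $\tilde O(n^2)$ relies on the quantum model, as the classical lower bound shows it must.

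It would be interesting to remove the polynomial dependence on $1/\epsilon$ from the quantum bounds of [6] for three or more marginals. Our descent steps and frames both use the network structure of the two-marginal problem, so they do not apply directly.

## A Proof of Theorem 1

We condition on the event of Proposition 1, which is proved independently in Appendix B.

### A.1 Three Lemmas

**Lemma 1.** *The following hold at all times, including along the segment traversed by a step.*

*(a) Every link satisfies $|\xi_{v,A}-\lambda_{v,A}|\le3/2$. Just after its label changes, the difference is at most $1/2$.*

*(b) Every arc has $\hat s_e>0$. When an arc enters $H$, it has $\hat s_e\ge2\eta_e$.*

*(c) Every $e\in H$ satisfies $|x_e-\bar x_e|\le\kappa\bar x_e/4$.*

*Moreover, each step $\Delta$ satisfies $\|\Delta\|_{\bar x}\le h$ and decreases $\Psi$ by at least $\kappa h/4$.*

*Proof.* We argue by induction over the run. An edge outside $F$ is a base edge and still has its base weight. If $\chi$ separates its ends, then it crosses a set $Y$ whose tree edge is cut. Hence $\|\chi\|_{\bar x}\le\omega$, and $\|\Delta\|_{\bar x}\le\nu\omega\le h$.

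For the same reason, the change of $d_f(u)$ during the epoch, for $f\notin F$, is at most $\sum_Ya_Y$. Here the sum runs over the at most $2\Gamma$ sets that $f$ crosses. Each of them has $\bar x_fa_Y\le h$. Edges in $F$ are refreshed or inspected after every step. Allowing for the step in progress, every edge therefore satisfies
$$\bar x_f\,|d_f(u)-d_f(u')|\le3\Gamma h,\tag{6}$$
where $u'$ is the value of $u$ when $f$ was last refreshed or inspected.

For a link, (6) shows that $\xi_{v,A}$ has changed by at most $3\Gamma hKZ\le1/2$. Each inspection leaves $|\xi_{v,A}-\lambda_{v,A}|<1$. This proves (a), and it follows that
$$|\hat s_e/\eta_e-(\tau_e-G_e)|\le3\qquad\text{for all }e\in E.\tag{7}$$

For an arc $e\in H$, we had $\bar x_e\ge w/\hat s_e$ at its last refresh. By (6), $\hat s_e$ has since changed by a fraction at most $3\Gamma h/w=0.03\kappa$. So it remains positive, and $x_e$ has changed by a fraction at most $0.07\kappa$. Together with the rounding error $\kappa/10$, this proves (c).

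Initially, (3) gives $\tau_e-G_e\ge2L/\theta-L>5$ for all arcs. The number $\tau_e$ changes only when a label at an end of $e$ changes, and a search at that end follows immediately. Thus every arc outside $H$ has $\tau_e-G_e>5$ before each inspection and during each step. By (7), it has $\hat s_e>2\eta_e$. This proves (b).

Finally, along a step,
$$\langle\nabla\Psi,\Delta\rangle\le\langle\bar g,\Delta\rangle+\frac\kappa4\|\Delta\|_{\bar x}\le-\frac34\kappa\nu\omega\le-\frac{\kappa h}4.\qquad\square$$

**Lemma 2.** *LDBD makes at most $J=8P/(\kappa h)$ steps and at most $Q$ label changes. At all times, $|H\setminus T|\le D$ and*
$$\sum_{e\in H}w_e\le\frac{\theta P}L,\qquad\langle b,y\rangle\ge\langle b,z\rangle-\delta,\qquad\hat s_e\ge\frac{w\eta_e}{2P}\quad(e\in H).\tag{8}$$

*Proof.* Consider a moment at which $j\le J$ steps have been made. By Lemma 1(a), each change of a label requires $\xi_{v,A}$ to travel at least $1/2$. This travel contributes at least $1/(2KZ)$ to the sum of the step norms. That sum is at most $Jh$, so there have been at most $2KZJh=Q$ label changes.

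By (7) and Lemma 1(b), we always have $\tau_e-G_e>-3$. Proposition 1 then gives $|H\setminus T|\le D$. Hence $\sum_ew_e\le2M+wD=\theta P/L$.

By Lemma 1(b), an arc entering $H$ adds at most $w_e(\ln(4/\eta_e)+1)\le w_eL$ to $\Psi$. This includes the arcs of $T$ at the start. Therefore
$$\sum_{e\in H}w_e\Big(\ln\frac4{\hat s_e}+\frac{\eta_e}{\hat s_e}\Big)+\frac{j\kappa h}4\le\theta P+\frac P\delta\langle b,y-z\rangle\le(1+\theta)P.$$
The last inequality uses (F2) and the feasibility of $y$.

All terms on the left are nonnegative, because $0<\hat s_e\le4$. This gives the remaining two inequalities in (8). It also gives $j\le4(1+\theta)P/(\kappa h)\le J-1$, so the number of steps never exceeds $J$. $\square$

By (8), all edge weights, their reciprocals and their sum are at most $(L/\gamma)^{O(1)}$. Fact 4 therefore applies to every base graph and core. We condition on its success.

**Lemma 3.** *Suppose an epoch stalls. Let $x$ be the edge weights at the stall, and let $x^-$ be the weights when its tree was built. Then*
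$$|\langle\nabla\Psi,\Delta\rangle|\le\theta\big(\|\Delta\|_x+\|\Delta\|_{x^-}\big)\qquad\text{for all }\Delta\in\mathbb R^{V\cup\mathcal A}.$$

*Proof.* Send the demand $\bar g$ from each leaf up to its nearest marked ancestor. The edge above an unmarked node $Y$ carries $|\bar g(Y)|$. This is less than $\kappa\,\mathrm{cap}(Y)$, since no cut of the first kind is descending.

No cut of the second kind is descending either. By Fact 4, the resulting demand is routable in the core with congestion $\Gamma\kappa$. Thus $\bar g$ is routable in $\mathcal T+F$ with congestion $\Gamma\kappa$.

Let $g'$ be the demand served by the part of this flow on $F$. The tree part routes $\bar g-g'$, so $|(\bar g-g')(Y)|\le\Gamma\kappa\,\mathrm{cap}(Y)$ for every tree node $Y$. By Fact 4, $\bar g-g'$ is routable in the base graph with congestion $\Gamma^2\kappa$.

Stored weights are at most twice the true weights. Hence (1) and Lemma 1(c) give
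$$|\langle\nabla\Psi,\Delta\rangle|\le2\Gamma^2\kappa\|\Delta\|_{x^-}+2(\Gamma\kappa+\kappa/4)\|\Delta\|_x.$$
Both coefficients are at most $\theta$. $\square$

### A.2 Proof of Theorem 1

*Proof.* **Termination.** Within an epoch, the number of edges added to $F$ in Step 3(c) is at most $\sum_Ya_Y\,\mathrm{cap}(Y)/h$. Each step raises this sum by at most one. So in an epoch that does not stall, the number of steps plus the number of insertions into $H$ is at least $r$.

By Lemma 2, at most $(J+D)/r$ epochs fail to stall. The algorithm therefore stops after at most
$$(L+1)\big((J+D)/r+1\big)=\tilde O(\sqrt n)\tag{9}$$
epochs. Lemma 1(b) gives $s_e(y)\ge\hat s_e>0$ for all arcs.

**The inequalities (5).** By Lemmas 1 and 2, the set $\mathcal Y$ contains $z$ and every iterate. By (F2) and (F3), any $y',y''\in\mathcal Y$ satisfy
$$|\langle b,y'-y''\rangle|\le2\delta,\qquad\|y'-y''\|_{\mathcal A}\le2KN.\tag{10}$$

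Consider the last $L$ epochs. Let $y^j$ and $x^j$ be the iterate and weights at the $j$th stall. Let $x^0$ be the weights when the first of these epochs builds its tree. Arcs not yet in $H$ have weight zero. Each tree is built before the links are inspected, so $x^{j-1}$ is the vector $x^-$ of the $j$th epoch. Define
$$\Lambda_j(y')=\sum_{e\in H}x_e^js_e(y'),\qquad B_j=\max_{y'\in\mathcal Y}\Lambda_j(y').$$
By (8), $B_0\le2^L$.

The definition of $x_e$ gives $x_e\hat s_e\le w_e+\eta_ex_e$. Using (3) and (8), we obtain
$$\Lambda_j(y^j)\le\sum_{e\in H}w_e+\sum_{e\in H}x_e^j\eta_e(1+G_e)\le\theta P+\theta\Lambda_j(z)\le\theta(P+B_j).\tag{11}$$

Fix $y'\in\mathcal Y$ and put $\Delta=y'-y^j$. Extend $\Delta$ to the cluster vertices by the minimizers in the definition of $\|\Delta\|_{\mathcal A}$. By (10), the links contribute at most $2N$ to its norm. For $e\in H$, we have $|d_e(\Delta)|\le s_e(y')+s_e(y^j)$. Hence
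$$\|\Delta\|_{x^i}\le2B_i+2N\qquad\text{for }i\in\{j-1,j\}.$$

By (4),
$$-\langle\nabla\Psi,\Delta\rangle=\frac P\delta\langle b,y'-y^j\rangle+\Lambda_j(y')-\Lambda_j(y^j).$$
Combining Lemma 3, (11) and $4N\le P$ gives
$$\frac P\delta\langle b,y'-y^j\rangle+\Lambda_j(y')\le\theta(2P+3B_j+2B_{j-1}).\tag{12}$$

The first term on the left is at least $-2P$ by (10). Maximizing over $y'$ yields $B_j\le2.1P+B_{j-1}/4$. Thus $B_j\le2.8P+4^{-j}B_0$, and both $B_{L-1}$ and $B_L$ are at most $3P$.

The output is $y=y^L$. Since $\Lambda_L(y')\ge0$, inequality (12) gives $\langle b,y'-y\rangle\le17\theta\delta\le\delta/4$. For $e\in T$, we have $x_e^L\ge1/s_e(y)$. Therefore
$$\sum_{e\in T}\frac{s_e(y')}{s_e(y)}\le\Lambda_L(y')\le3P.\qquad\square$$

## B Proof of Proposition 1

*Proof.* For integers $0\le a\le L$, we have $\Pr[G_e\ge a]=2^{-a}$. It follows that, for every real $a$,
$$\Pr[G_e\ge a-8]\le256\big(\Pr[G_e\ge a]+2^{-L}\big).\tag{13}$$

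Fix a history. The numbers $\tau_e^{\min}$ then do not depend on $G$. Let $R_1$ count the arcs with $G_e\ge\tau_e^{\min}+3$, and let $R_2$ count those with $G_e\ge\tau_e^{\min}-5$. Denote their means by $\mu_1$ and $\mu_2$. Since $|E|\le2^L$, (13) gives $\mu_2\le256(\mu_1+1)$.

There are at most $KN$ links, and hence at most $(2KN+1)^Q\le2^{QL}$ histories. Apply Fact 3 with $k=(Q+1)L$. Except with probability $16\cdot2^{-L}$, every history satisfies
$$|R_i-\mu_i|<\mu_i/4+8k\qquad(i=1,2).$$

The hypothesis of the proposition says that $R_1=0$. This forces $\mu_1<11k$, so $\mu_2\le3072k$. Consequently $R_2\le\frac54\mu_2+8k\le4000k=D$. $\square$

## C Proof of Theorem 2

*Proof.* Each search follows a label change and reports only arcs outside $H$. Lemma 2 therefore bounds the number of searches by $Q$ and their total output by $D$.

The search predicate needs the cost, the hash value, two entries of $z$, two cluster lists of length at most $K$, two labels, and a membership test in $H$. With $H$ stored in a balanced search tree, it takes $L^{O(1)}$ operations.

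**Starting an epoch.** The base graph has $\tilde O(n)$ edges. Each vertex lies in at most $\Gamma$ tree nodes, and each edge crosses at most $2\Gamma$ of them. In $\tilde O(n)$ time, we compute:

- the tree and all values $\mathrm{cap}(Y)$ and $\bar g(Y)$;
- for each $Y$, its crossing edges sorted by decreasing weight;
- the list of non-root nodes with $|\bar g(Y)|\ge\kappa\,\mathrm{cap}(Y)$.

By (9), this costs $\tilde O(n^{3/2})$ over the run.

**Finding a cut.** Changing one stored weight changes at most $2\Gamma$ values $\bar g(Y)$, all at marked nodes. Descending cuts of the first kind can thus be read from the precomputed list, discarding nodes once they are marked.

The core has $\tilde O(r)$ nodes and edges. Its demand at $Y$ is $\bar g(Y)$ minus the sum of $\bar g(Y')$ over the marked children $Y'$. Building its hierarchy and evaluating all members therefore costs $\tilde O(r)$.

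**Making a step.** A returned cut crosses $\tilde O(r)$ tree edges. Up to an additive constant, $\chi$ is a signed sum of the indicators of the corresponding sets $Y$. Additive constants in $u$ affect nothing. We therefore store the change of $u$ during the epoch as one coefficient per tree node. A step updates $\tilde O(r)$ coefficients, and a coordinate of $u$ is evaluated in $O(\Gamma)$ time.

Step 3(c) advances pointers in the sorted lists, whose total length is $\tilde O(n)$ per epoch. Step 3(d) costs $\tilde O(r)$, apart from searches and insertions. All steps together cost $\tilde O(Jr)=\tilde O(n^{3/2})$.

**Precision.** Scales and step lengths are powers of two between $2^{-O(L)}$ and $2^{O(L)}$. Stored weights can be taken as dyadic numbers with $O(L)$ bits. Each refinement adds $O(L)$ bits to $z$, and there are at most $L$ refinements. The logarithms in $\Psi$ are never evaluated. So all computations are exact on rationals with $L^{O(1)}$ bits. $\square$

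## D Proof of Proposition 2

*Proof.* Rounding $y^t$ changes each slack by at most $\delta/2$. Hence
$$s_e(y^t)+\delta\le\sigma_t(e)\le2s_e(y^t)+5\delta.\tag{14}$$
So all scales lie in $[\gamma,32]$, and at most $L$ different scales occur. Each vertex lies in at most $L^2\le K$ new clusters.

**Coverage.** We show by induction that $|U_t|\le2^{L-t}$. This holds for $t=1$ by the choice of $L$.

Condition on the earlier rounds. Each arc of $U_t$ is sampled with probability $\pi=\min\{1,2^{t-L}M\}$, so $\mathbb E|T_t|\le M$. Fact 3 with $k=M/64=4NL^2$ gives $|T_t|\le2M$ with high probability. Theorems 1 and 2 therefore apply.

An undirected edge represents at most two arcs. By Fact 5,
$$|U_{t+1}\cap T_t|\le|T_t|/8\le M/4.\tag{15}$$
If $\pi=1$, then $T_t=U_t$ and the induction step follows.

Suppose $\pi<1$. The set $U_{t+1}$ is determined by $\bar y^t$ and one partition of $V$ for each scale. So it belongs to a family of at most $2^{NL}N^{NL}\le2^{2NL^2}$ subsets of $U_t$, and this family is fixed before the sample is drawn.

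A member with more than $2^{L-t-1}$ arcs contains more than $M/2$ sampled arcs in expectation. By Fact 3 and a union bound, with high probability every such member contains more than $3M/8-8k=M/4$ sampled arcs. By (15), $U_{t+1}$ is not such a member. This completes the induction, and $U_{L+1}=\emptyset$.

**(F1).** Each arc $e$ is removed in some round $t$, so its ends lie in a cluster of scale $\sigma_t(e)$. All the vectors $y^t$ are $E$-feasible, and $c_e\ge1$. Hence
$$s_e(z')\ge\frac{s_e(y^t)}{2L}+\frac\delta8.$$
By (14), $\sigma_t(e)\le40Ls_e(z')\le Ks_e(z')$.

**(F2).** Let $\mathcal Y_t$ be the set $\mathcal Y$ of the $t$th call. Since $z$ is $E$-feasible, $\mathrm{val}(S')\ge\langle b,z\rangle$. A maximizer for $\mathrm{val}(S')$ therefore lies in every $\mathcal Y_t$. By (5),
$$\mathrm{val}(S')\le\langle b,y^t\rangle+\delta/4\qquad\text{for every }t.$$
Also $\langle b,y^t\rangle\le2$, so multiplying the average by $1-\delta/8$ lowers its objective value by at most $\delta/4$. Thus $\mathrm{val}(S')\le\langle b,z'\rangle+\delta/2$.

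**(F3).** Let $y$ be $S'$-feasible with $\langle b,y\rangle\ge\langle b,z'\rangle-\delta/2$. Then
$$\langle b,y\rangle\ge\mathrm{val}(S')-\delta\ge\langle b,z\rangle-\delta.$$
So $y$ lies in every $\mathcal Y_t$, and the same holds for $z'$. Put $u=y-z'$.

Consider a new cluster $A$, and let $T_A$ be the test arcs inside it from its own round and scale. Let $a$ be a median of $u$ on $A$, weighted by degree in the induced graph. For $\zeta>0$, each of the sets $\{u>a+\zeta\}$ and $\{u<a-\zeta\}$ holds at most half of the total degree. All degrees are at least one. By the conductance bound, the size of each set is at most $\Gamma$ times the number of edges crossing it. Integrating over $\zeta$ gives
$$\sum_{v\in A}|u_v-a|\le\Gamma\sum_{e\in T_A}|d_e(u)|.$$

Divide by $\sigma_A$, sum over the clusters, and use (14) and (5):
$$\|y-z'\|_{\mathcal A'}\le\Gamma\sum_{t=1}^L\sum_{e\in T_t}\frac{s_e(y)+s_e(z')}{s_e(y^t)}\le6\Gamma LP\le KN.$$

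**Complexity.** Membership in $U_t$ is decided in $L^{O(1)}$ operations from the arc's cost and the stored vectors and partitions. Step 1(a) makes $N$ searches, reporting at most $4M$ arcs with multiplicity. Step 1(d) costs $\tilde O(M^{3/2})$. The remaining bounds, including $|H_t|\le2M+D$, follow from Theorem 2. $\square$

## E Proof of Theorem 3

*Proof.* **Complexity.** There are at most $L$ refinements. By Proposition 2, with high probability a run reaches a $\gamma$-frame with $|S|=\tilde O(n)$. If its searches report $q_1,q_2,\dots$ arcs, then $\sum_i(q_i+1)=\tilde O(n)$. By Fact 1, they cost
$$\sum_i\tilde O\big(\sqrt{n(q_i+1)}\big)\le\tilde O(\sqrt n)\sum_i(q_i+1)=\tilde O(n^{3/2}).$$

In Step 2, give each arc the nonbinding capacity $2$ and multiply all data by $1/\gamma$. Fact 6 then solves the problem in $\tilde O(n^{3/2})$ operations. Fitting and evaluating a plan cost $\tilde O(n)$. The $L$ repetitions preserve these bounds, and every run returns a feasible sparse plan.

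**Accuracy.** All arc costs are at least one, so an optimal flow on $S$ decomposes into paths from $V_1$ to $V_2$. A path with three or more arcs could be replaced by the cheaper path $i\to o\to j$. Hence each unit of mass either takes a direct arc or passes through $o$ at cost $2$.

Fitting the direct part to $(\alpha',\beta')$ sends the remaining mass at cost at most $2$ per unit. It produces a plan $X^1$ with
$$\langle c,X^1\rangle\le\mathrm{val}(S)\le\langle b,z\rangle+\gamma\le\langle c,X'\rangle+\gamma\qquad\text{for all }X'\in\mathcal U(\alpha',\beta').\tag{16}$$
The last two inequalities are (F2) and weak duality.

Fitting a plan from $(\alpha,\beta)$ to $(\alpha',\beta')$, or in the other direction, removes mass at most $2n\gamma$ and adds the same mass back. It raises the $c$-cost by at most $4n\gamma$. Take $X'$ in (16) to be the fit of $X^*$, and let $X^2$ be the fit of $X^1$ to $(\alpha,\beta)$. Then $\langle c,X^2-X^*\rangle\le9n\gamma$. Undoing the rounding and scaling of the costs gives
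$$\langle C,X^2-X^*\rangle\le2\|C\|_\infty(9n\gamma+\gamma)\le\epsilon/5.$$

Each run succeeds with probability at least $1/2$, so all runs fail with probability at most $2^{-L}$. Any feasible plan has error at most $2\|C\|_\infty$. Thus the error of $\hat X$ is at most $\epsilon/5$ with high probability, and its expectation is at most
$$\epsilon/5+2^{1-L}\|C\|_\infty\le\epsilon.\qquad\square$$

## F Proof of Corollary 1

*Proof.* Apply Theorem 3 with uniform marginals and $\epsilon=1/(2n)$. By Birkhoff's theorem, $n\hat X$ is a convex combination of permutation matrices supported on its nonzero entries. One of them costs at most the optimum plus $1/2$, and it is optimal because the costs are integers. Applying Fact 6 to the $\tilde O(n)$ entries of the support finds an optimal assignment.

For maximum matching, pad the two sides to equal size, and give cost $0$ to edges and cost $1$ to non-edges. $\square$

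## References

[1] J. Altschuler, J. Weed, and P. Rigollet, *Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration*, NeurIPS, 2017.

[2] A. Ambainis and R. Špalek, *Quantum algorithms for matching and network flows*, STACS, 2006.

[3] S. Apers and R. de Wolf, *Quantum speedup for graph sparsification, cut approximation, and Laplacian solving*, SIAM Journal on Computing, 51 (2022).

[4] S. Apers and S. Gribling, *Quantum speedups for linear programming via interior point methods*, arXiv:2311.03215.

[5] S. Assadi, *A simple $(1-\epsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching*, SOSA, 2024.

[6] B. Augustino, Y. Sun, A. Acharya, S. Chakrabarti, J. L. Kim, S. H. Sureshbabu, and C. Che, *Faster algorithms for multimarginal optimal transport*, arXiv:2608.09513.

[7] M. Bellare and J. Rompel, *Randomness-efficient oblivious sampling*, FOCS, 1994.

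[8] J. Blanchet, A. Jambulapati, C. Kent, and A. Sidford, *Towards optimal running times for optimal transport*, arXiv:1810.07717.

[9] J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay, and D. Nanongkai, *Nearly optimal communication and query complexity of bipartite matching*, FOCS, 2022.

[10] M. Boyer, G. Brassard, P. Høyer, and A. Tapp, *Tight bounds on quantum searching*, Fortschritte der Physik, 46 (1998).

[11] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg, and S. Sachdeva, *Almost-linear time algorithms for decremental graphs: Min-cost flow from duality*, FOCS, 2024.

[12] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang, *Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances*, STOC, 2021.

[13] J. van den Brand, Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song, and D. Wang, *Bipartite matching in nearly-linear time on moderately dense graphs*, FOCS, 2020.

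[14] L. Chen, G. Goranci, M. Henzinger, R. Peng, and T. Saranurak, *Fast dynamic cuts, distances and effective resistances via vertex sparsifiers*, FOCS, 2020.

[15] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, *Maximum flow and minimum-cost flow in almost-linear time*, FOCS, 2022.

[16] T. Christiani, R. Pagh, and M. Thorup, *From independence to expansion and back again*, STOC, 2015.

[17] J. Chuzhoy, Y. Gao, J. Li, D. Nanongkai, R. Peng, and T. Saranurak, *A deterministic algorithm for balanced cut with applications to dynamic connectivity, flows, and beyond*, FOCS, 2020.

[18] K. L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, Journal of the ACM, 42 (1995).

[19] C. Dürr and P. Høyer, *A quantum algorithm for finding the minimum*, arXiv:quant-ph/9607014.

[20] P. Dvurechensky, A. Gasnikov, and A. Kroshnin, *Computational optimal transport: Complexity by accelerated gradient descent is better than by Sinkhorn's algorithm*, ICML, 2018.

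[21] L. K. Grover, *A fast quantum mechanical algorithm for database search*, STOC, 1996.

[22] A. Jambulapati, A. Sidford, and K. Tian, *A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport*, NeurIPS, 2019.

[23] J. Li, S. Rao, and D. Wang, *Congestion-approximators from the bottom up*, SODA, 2025.

[24] G. L. Miller, R. Peng, and S. C. Xu, *Parallel graph decompositions using random shifts*, SPAA, 2013.

[25] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica, 7 (1987).

[26] R. Peng, *Approximate undirected maximum flows in $O(m\,\mathrm{polylog}(n))$ time*, SODA, 2016.

[27] K. Quanrud, *Approximating optimal transport with linear programs*, SOSA, 2019.

[28] H. Räcke, C. Shah, and H. Täubig, *Computing cut-based hierarchical decompositions in almost linear time*, SODA, 2014.

[29] Y. Xie, Y. Luo, and X. Huo, *An accelerated stochastic algorithm for solving the optimal transport problem*, preprint, May 2023.

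[30] *Maximum flow and minimum-cost flow in near-linear time*, arXiv:2612.21496.
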